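# The Primal-Dual Active Set Method with a Fixed Parameter Can Take Exponentially Many Steps on Discrete Bilateral Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set method for bilateral problems with T-monotone operators contains a parameter $c>0$, and it can cycle when $c$ is small. We ask whether a run that does converge must be short, and whether convergence can be recognized from the data. We consider the five-point Laplacian with mesh size $h$ and $n$ unknowns, a monotone Lipschitz reaction term, the obstacles $0$ and $1$, and the initial guess zero. On all sufficiently fine meshes and for every $c\le h^{-2}/200$, there is an open set of loads of size $O(h^{-2})$ for which the method converges only after $2^{\Omega(n)}$ steps. Another open set produces cycles of length $2^{\Omega(n)}$. Both the exponent and the range of $c$ are optimal up to constant factors. Without the reaction term, deciding convergence is PSPACE-complete for every fixed rational $c>0$. The proofs rest on an exact equivalence between the method and an excitable automaton.

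## 1. Introduction

Diffusion problems with a monotone reaction term and two-sided bounds lead to variational inequalities with T-monotone operators. The primal-dual active set method guesses which bounds are attained, solves a reduced system, and corrects the guess by a rule containing a parameter $c>0$. With one obstacle, $c$ has no effect after the first step. With two obstacles, it decides whether an index released from one obstacle becomes inactive or jumps to the other.

For one obstacle and an M-matrix the method is well understood. In [2], Hintermüller, Ito, and Kunisch interpret it as a semismooth Newton method and prove monotone convergence. It needs $O(n)$ steps [3], as does every simple principal pivoting rule [4]. In [5], Papadopoulos and Hintermüller observe and explain iteration counts for the Laplacian that double with each refinement, that is, grow like $h^{-1}$.

For two obstacles, modifications of the method are analyzed in [6], and a nested form of Howard's algorithm is studied in [3]. In [1], He and Yang bound the iterations of the nested algorithm by $n+1$ for T-monotone operators, and they transfer this bound to the active set method by identifying the two. Yet they also report that the active set method fails on their test problem for $c=1$, and they use $c=1000$ instead. The identification is in fact incorrect: a step of the nested algorithm solves a whole unilateral problem, whereas an active set step solves a system of equations. For $f(x)=4x-2$ on $[0,1]$ with $c=1$, the active set iterates starting from $0$ alternate between $0$ and $1$.

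One may still hope that such short cycles are the only defect, so that a trial value of $c$ either succeeds quickly or visibly fails. We show that this is false for the very operator and obstacles tested in [1], once the load may vary. For every fixed $c$ and all fine meshes, suitable loads of size $O(h^{-2})$ give convergent runs, and also cycles, of length $2^{\Omega(n)}$ from the initial guess zero (Theorem 6). For the linear operator, deciding convergence is PSPACE-complete (Theorem 7).

Cycles of the unilateral method are known for P-matrices [7] and for positive definite matrices [8]. Exponential lower bounds and PSPACE-completeness are known for policy iteration and the simplex method on specially built decision processes [9, 10]. To our knowledge, no superpolynomial lower bound was known for the primal-dual active set method on an M-matrix problem. Here the matrix, the obstacles, and the initial guess are prescribed, and only the load is chosen.

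Our main step is to realize the excitable automaton of Greenberg and Hastings [11] inside the iteration. Building circuits with diodes in an excitable medium is an old idea, familiar from Silverman's Wireworld [12]. Timing was used to cross signals in planar monotone networks by Goles and Montealegre [13]. We prove the version that we need.

Section 2 introduces the problem and the automaton, and Section 3 proves their equivalence. Section 4 contains the main theorems. Section 5 treats the smooth load of [1], and Section 6 concludes.

## 2. Preliminaries

Let $N=\{1,\dots,m\}^2$, $n=m^2$, and $h=1/(m+1)$. We write $j\sim i$ for neighboring nodes of $N$ and put $(Ax)_i=4x_i-\sum_{j\sim i}x_j$. Inequalities between vectors or matrices are entrywise. Throughout, $g:\mathbb R\to\mathbb R$ is nondecreasing, has Lipschitz constant $L$, and satisfies $g(0)=0$. It acts on vectors componentwise.

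**Problem 1.** Given a load $b\in\mathbb R^n$, let $f(x)=h^{-2}Ax+g(x)-b$ and $K=[0,1]^n$. Find $x^*\in K$ such that
$$\langle f(x^*),v-x^*\rangle\ge0\qquad\text{for all }v\in K. \tag{1}$$

The operator $f$ is strongly monotone, so (1) and all reduced systems below have unique solutions. It is also strictly T-monotone, since $e=(y-z)^+$ satisfies $\langle f(y)-f(z),e\rangle\ge h^{-2}\langle Ae,e\rangle$.

The test problem of [1] has $g(u)=u/(1+u)$. We continue this function by a constant below $-1/2$, so that $L=4$. The iterates in Theorem 6 and Proposition 10 stay above $-1/2$, so the continuation does not affect them.

We use the standard comparison principle; compare [1, Lemma 5].

**Lemma 2.** *Let $I\subseteq N$. If $f_i(y)\le f_i(z)$ for $i\in I$ and $y_i\le z_i$ for $i\notin I$, then $y\le z$.*

*Proof.* We have $h^2(f(y)-f(z))=(A+D)(y-z)$ with $D$ diagonal and $0\le D_{ii}\le h^2L$. The off-diagonal entries of $A+D$ are nonpositive, and its principal submatrices have nonnegative inverses. □

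**Definition 3.** An *excitable network* consists of the following data:

- a subgraph $\Gamma$ of the square lattice, not necessarily induced, with maximum degree at most three;
- a threshold $\tau(v)\in\{1,2\}$ for each vertex;
- a nonempty set $S$ of *starters*, each having exactly one neighbor, which lies outside $S$ and has threshold one.

Its excited sets are $E_0=\emptyset$, $E_1=S$, and
$$E_{k+1}=\{v\notin S\cup E_k\cup E_{k-1}:\ v\text{ has at least }\tau(v)\text{ neighbors in }E_k\}. \tag{2}$$
Neighbors are taken in $\Gamma$. The *lifetime* is the least $k\ge1$ with $E_k=\emptyset$, or $\infty$ if there is none.

## 3. The Primal-Dual Active Set Method as an Excitable Network

We study Algorithm 1 of [1] with $\lambda^0=f(x^0)$, as in [1, Remark 7], and with $x^0=0$.

> **Algorithm 1.**
>
> *Step 1.* Set $x^0=0$ and $k=0$.
>
> *Step 2.* Put $\lambda^k=f(x^k)$. At step $k+1$, call $i$ *lower* if $\lambda_i^k>cx_i^k$, *upper* if $\lambda_i^k<c(x_i^k-1)$, and *inactive* otherwise.
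>
> *Step 3.* Find $x^{k+1}$ with $x_i^{k+1}=0$ at lower indices, $x_i^{k+1}=1$ at upper indices, and $f_i(x^{k+1})=0$ at inactive indices.
>
> *Step 4.* Stop if $x^{k+1}=x^k$. Otherwise increase $k$ and return to Step 2.

We have $x^{k+1}=x^k$ exactly when $x^k=x^*$. The *number of steps* is the least such $k$, and we regard the sequence as constant afterwards. There are $3^n$ status vectors, so a run either converges within $3^n$ steps or enters a cycle of length at most $3^n$.

Put
$$\kappa=ch^2,\qquad \beta=h^2b,\qquad H(t)=4t+h^2g(t),\qquad s_i^k=\beta_i+\sum_{j\sim i}x_j^k .$$
Then $h^2\lambda_i^k=H(x_i^k)-s_i^k$. Regarding all indices as lower at step $0$, we can rewrite Step 2 as Table 1.

**Table 1: Transition rules.** In all other cases the index is inactive at step $k+1$.

| Status at step $k$ | Lower at step $k+1$ if | Upper at step $k+1$ if |
|---|---|---|
| lower | $s_i^k<0$ | $s_i^k>\kappa$ |
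| inactive | $s_i^k<0$, i.e. $x_i^k<0$ | $s_i^k>H(1)$, i.e. $x_i^k>1$ |
| upper | $s_i^k<H(1)-\kappa$ | $s_i^k>H(1)$ |

In the following lemma, an excitation is a jump to the upper obstacle. Each jump releases one designated neighbor. That neighbor undershoots the lower obstacle in the next step and thereby prevents an immediate second jump.

**Lemma 4.** *Let $\max\{c,L\}\le h^{-2}/200$. Consider an excitable network with vertices in $\{1,\dots,M\}^2$, where $4M<m$, and with lifetime $T$. There is a load $\bar b$ with $\|\bar b\|_\infty\le5h^{-2}$ such that the following hold whenever $\|b-\bar b\|_\infty\le c/20$.*

*(a) The upper set at step $k$ is $\{4v:v\in E_k\}$, and $-1/4\le x^k\le1$.*

*(b) If $T=\infty$, Algorithm 1 does not converge. Otherwise it takes exactly $T+1$ steps, and $x^*<1$.*

*Proof.* Put $\varepsilon=\kappa/20\le1/4000$, so that $\|\beta-\bar\beta\|_\infty\le\varepsilon$.

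*The load.* We distinguish four kinds of nodes.

- For a vertex $v$, the node $4v$ is its *cell*.
- For an edge $\{v,v+e\}$, the nodes $4v+e$, $4v+2e$, $4v+3e$ form a *wire*.
- For each vertex $v$, choose a lattice direction $e$ in which no edge leaves $v$. The node $4v+e$ is its *brake*.
- All other nodes are *walls*.

Apart from walls, a brake is adjacent only to its cell, and a wire only to the cells at its ends. Define
$$\bar\beta_i=\begin{cases}-5&\text{on walls},\\ \varepsilon&\text{on wires},\\ -1+\kappa/2&\text{on brakes},\\ -(2\tau(v)-1)/112&\text{at the cell of }v\notin S,\\ \kappa/2-\bar\nu-\bar\omega&\text{at the cell of a starter}.\end{cases} \tag{3}$$
The numbers $\bar\nu$ and $\bar\omega$ are specified next.

*Local estimates.* Suppose that the walls have value zero. An inactive brake $i$ whose cell has value zero takes the value $\nu$ with $H(\nu)=\beta_i\in[-1,-1+\kappa]$. Hence
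$$-1/4\le\nu\le-6/25. \tag{4}$$
Let $\bar\nu$ be this value for the load $\bar\beta$. Then $|\nu-\bar\nu|\le\varepsilon/4$.

Now consider an inactive wire with values $w_1,w_2,w_3$ and loads $\beta_1,\beta_2,\beta_3\in[0,2\varepsilon]$. Let the cells next to $w_1$ and $w_3$ have values $p,q\in[0,1]$. Then
$$(B+D)w=(\beta_1+p,\ \beta_2,\ \beta_3+q)^T,$$
where $B=\operatorname{tridiag}(-1,4,-1)$ and $D$ is diagonal with entries in $[0,1/200]$. We have
$$0\le\bigl(B+\tfrac1{200}I\bigr)^{-1}\le(B+D)^{-1}\le B^{-1}=\frac1{56}\begin{pmatrix}15&4&1\\4&16&4\\1&4&15\end{pmatrix}.$$
The $(3,1)$ entry of the leftmost inverse is $1/(a^3-2a)>1/57$, where $a=4.005$. Therefore
$$0\le w_j\le\frac27+\varepsilon,\qquad \frac p{57}\le w_3\le\frac{p+15q}{56}+\varepsilon. \tag{5}$$
Let $\omega$ be the value of $w_3$ for $(p,q)=(1,0)$, and let $\bar\omega$ be this value for the load $\bar\beta$. Subtracting the two systems gives $|\omega-\bar\omega|\le20\varepsilon/56$. By (3)–(5), the cell of a starter has $\beta_i\in[1/5,1/4]$.

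*The induction.* We claim that at every step $k\ge1$ all walls are lower, all wires are inactive, and the remaining statuses are as in Table 2.

**Table 2: Statuses at step $k$.**

| Vertex $v$ | Cell | Brake |
|---|---|---|
| excited: $v\in E_k$ | upper | lower |
| refractory: $v\in E_{k-1}$ | lower | inactive |
| spent: $v\in S$ and $k\ge3$ | inactive | lower |
| resting: all other cases | lower | lower |

For $k=1$ this follows from $s^0=\beta$. Assume it at step $k$.

The cell of a spent starter and its wire form an inactive path. Its loads lie in $[0,1/4]$ and its boundary values in $\{0,1\}$. Comparison with the constants $0$ and $1$ shows that its values lie in $[0,1]$. By (5), the value $q$ of the cell satisfies
$$4q\le\frac14+\frac{1+15q}{56}+\varepsilon,$$
so $q<1/10$. Thus (5) applies to every wire, and $-1/4\le x^k\le1$.

Wires and spent cells therefore remain inactive. Walls remain lower, because they have $s_i^k\le-5+\varepsilon+4<0$. Brakes of resting or spent vertices remain lower, because they have $s_i^k\le-1+\kappa+1/10<0$. Four cases remain.

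(i) *$v$ is excited.* Its cell has $s^k\le1/4+3<H(1)-\kappa$ and becomes lower. Its brake has $|s^k-\kappa/2|\le\varepsilon$ and becomes inactive. So $v$ becomes refractory.

(ii) *$v\notin S$ is refractory.* By (4), its brake becomes lower. Its cell has $s^k\le-6/25+3(1/56+\varepsilon)<0$ and stays lower. So $v$ becomes resting.

(iii) *$v\in S$ is refractory.* Then $k=2$, and the only neighbor of $v$ is excited. The cell has $s^k=\beta_{4v}+\nu+\omega$, so $|s^k-\kappa/2|<2\varepsilon$ by (3). The cell becomes inactive and the brake becomes lower. So $v$ becomes spent.

(iv) *$v$ is resting.* Then $v\notin S$. By (5), a wire from an excited neighbor contributes between $1/57$ and $1/56+\varepsilon$ to $s^k_{4v}$. Any other wire contributes between $0$ and $1/560+\varepsilon$. If fewer than $\tau=\tau(v)$ neighbors are excited, then
$$s_{4v}^k\le-\frac1{112}+\frac3{560}+4\varepsilon<0 .$$
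If at least $\tau$ neighbors are excited, then
$$s_{4v}^k\ge\frac\tau{57}-\frac{2\tau-1}{112}-\varepsilon\ge\frac{53}{6384}-\varepsilon>\frac1{200}\ge\kappa .$$
So the cell becomes upper if $v\in E_{k+1}$ and stays lower otherwise.

This proves the claim and (a).

For $1\le k<T$, an excited cell changes its value in the next step, so $x^k\ne x^*$. If $T$ is finite, then $x^T$ is negative at some brake. The statuses at steps $T+1$ and $T+2$ coincide, so $x^{T+1}=x^*$. At that step no index is upper, and the estimates above give $x^*<1$. □

## 4. Convergence Results

We first show that excitable networks can compute in an area proportional to the memory used.

**Lemma 5.** *For each deterministic one-tape Turing machine there are integers $\Lambda,d\ge1$ with the following property. Suppose that the machine is started on a tape of $R^2$ squares which it never leaves. From the initial configuration one can construct, in polynomial time, an excitable network in $\{1,\dots,\Lambda R\}^2$ such that:*

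*(a) the lifetime is finite if and only if the machine halts;*

*(b) if the machine makes at least $t$ moves, then $E_{d(t+1)+1}$ is nonempty and determines the configuration after $t$ moves, by a rule independent of $t$.*

*Proof.* A *gate network* is a directed graph of total degree at most three. Its vertices are sources (no incoming arc), relays (one incoming arc), and AND or OR gates (two incoming arcs). Put $\tau=2$ at AND gates and $\tau=1$ elsewhere. Given a set $Y_0$ of sources, let $Y_{t+1}$ consist of the vertices $v$ with at least $\tau(v)$ in-neighbors in $Y_t$. We say that the vertices of $Y_t$ *fire* at time $t$.

The gate networks below are infinite and doubly periodic, with finitely many vertices per period. They depend only on the machine. Only $Y_0$ depends on $R$ and on the input.

*Step 1: encoding the machine.* Fold the tape into an $R\times R$ array in $\mathbb Z^2$, traversing the rows in alternating directions. The state of a square records its symbol, the state of the head if present, and the directions of its tape neighbors. These states form a finite set $Q$ independent of $R$. The next state of a square is a function of its own state and those of its tape neighbors, and it records the same directions. Leave this function undefined if the square holds a halted head.

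For $j\in\mathbb Z^2$ and $q\in Q$, introduce a source $\sigma_{j,q}$ and a Boolean variable $y_{j,q}$, initially zero, with
$$y_{j,q}(t+1)=\sigma_{j,q}(t)\vee\bigvee_{(a,a',a'')\mapsto q}\bigl(y_{j,a}(t)\wedge y_{j+e',a'}(t)\wedge y_{j+e'',a''}(t)\bigr). \tag{6}$$
Here $e',e''$ are the directions recorded in $a$, and a factor is omitted if $a$ marks an end of the tape. Let $\sigma_{j,q}$ fire at time zero exactly when $j$ lies in the array and has initial state $q$.

All variables outside the array remain zero. Inside it, $y_{j,q}(t+1)=1$ exactly when square $j$ has state $q$ after $t$ moves. If the machine halts, all variables of the square holding the head vanish in the next step. Such a square stays empty and empties its tape neighbors one step later. Hence all variables eventually vanish.

Realize (6) periodically by binary trees that distribute and combine the signals. Insert relays so that all paths from a variable or source to the next variable have equal length. This gate network executes (6) with a constant slowdown, and every source has degree one.

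*Step 2: removing crossings.* Draw the network periodically with polygonal arcs in general position. Subdivide all arcs into the same number of pieces, so that each arc has at most one crossing and crossing arcs share no endpoint. This causes another constant slowdown.

We now replace each uncrossed arc by a path of a fixed length $P$, and each crossing pair $u\to u'$, $v\to v'$ by a planar device with the same delay. The old vertices then fire only at multiples of $P$.

An *$r$-diamond* consists of a relay joined to a gate by two paths of lengths $2$ and $2+r$. If the gate is an OR, one pulse produces two pulses at distance $r$. If it is an AND, it fires exactly when the relay has carried two pulses at distance $r$.

Feed $u$ into an OR $1$-diamond and $v$ into an OR $2$-diamond, and merge the outputs at an OR gate $z$. Insert relays so that, for some $a$, a pulse of $u$ at time zero makes $z$ fire at times $a$ and $a+1$, while a pulse of $v$ makes it fire at times $a+4$ and $a+6$. Through a branching relay, feed $z$ into an AND $1$-diamond leading to $u'$ and an AND $2$-diamond leading to $v'$.

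The possible firing times of $z$ have successive gaps $1,3,2,P-6$. For $P\ge9$, two of them differ by $1$ only if they come from one pulse of $u$, and by $2$ only if they come from one pulse of $v$. Each output thus reproduces its own input. Take $P$ large and pad both outputs to total delay $P$.

The device is a tree with four diamonds inserted. Since $u$ and $v$ are consecutive in the cyclic order around the crossing, it can be drawn without crossings in a thin neighborhood of the two arcs.

*Step 3: drawing on the lattice.* We now have a fixed finite graph of degree at most three, embedded in the torus. On a sufficiently fine square lattice its arcs can be replaced by internally disjoint lattice paths. We let the two arcs entering each OR gate arrive from opposite sides, which is compatible with either cyclic order of the three arcs. Magnify the drawing by a large multiple $F$ of $12$. All paths then have even length $O(F)$.

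Insert a diode at the end of each path entering an OR gate. In coordinates in which the path ends with $(-3,0),(-2,0),(-1,0),(0,0)$, replace $(-2,0)$ by the two branches
$$(-3,0)\to(-3,\pm1)\to(-2,\pm1)\to(-1,\pm1)\to(-1,0),$$
and make $(-1,0)$ an AND gate. The signal is unchanged, and its delay grows by two.

Beside the middle third of its first magnified edge, each path has a free rectangle of size $F/3\times F/4$. These rectangles are disjoint. Replacing every second edge there by a rectangular detour of suitable height, we can add any even length up to $F^2/12$. For large $F$ we can therefore give all paths the same delay $P'\ge3$.

The resulting gate network lies in the square lattice and executes (6) with a constant total slowdown $d$. It has two further properties:

- Each vertex has a phase modulo $P'$, which increases by one along arcs, and it fires only at times congruent to its phase.
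- Every in-neighbor of an OR gate is an AND gate with no other out-neighbor.

*Step 4: forgetting the directions.* Let $\Gamma$ be the underlying undirected graph, with the same thresholds and with $S=Y_0$. The only neighbor of a source is a relay, so Definition 3 applies. We prove by induction that $E_{t+1}=Y_t$, where $Y_{-1}=\emptyset$. Assume this for $t-1$ and $t$.

If $v\in Y_{t+1}$, then $v$ is not a source and has at least $\tau(v)$ neighbors in $Y_t$. By the phases, $v\notin Y_t\cup Y_{t-1}$. Hence $v\in E_{t+2}$.

Conversely, let $v\in E_{t+2}$, and suppose that an out-neighbor $w$ of $v$ lies in $Y_t$. Since $v\notin Y_{t-1}$, the vertex $w$ must be an OR gate. Then $v$ is an AND gate. Its other two neighbors have phase $t-2$ and so are not in $Y_t$. This contradicts $\tau(v)=2$. All neighbors of $v$ in $Y_t$ are therefore in-neighbors, and $v\in Y_{t+1}$.

Every auxiliary vertex fires only within bounded time after, and bounded distance from, the firing of a variable or source of (6). This gives (a) and (b). It also shows that all vertices ever excited lie in a square of side $O(R)$. Deleting the vertices outside this square does not change (2). After a translation we obtain the required network, which is a piece of a fixed periodic pattern with an explicit set of starters. □

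**Theorem 6.** *There are absolute constants $\alpha>0$ and $m_0$ with the following property. Let $m\ge m_0$, $c>0$, and $\max\{c,L\}\le h^{-2}/200$. Then there are loads $b'$ and $b''$ of maximum norm at most $5h^{-2}$ such that:*

*(a) if $\|b-b'\|_\infty\le c/20$, Algorithm 1 converges, it takes at least $2^{\alpha n}$ steps, and $x^*<1$;*

*(b) if $\|b-b''\|_\infty\le c/20$, Algorithm 1 enters a cycle of minimal period at least $2^{\alpha n}$.*

*Proof.* (a) Take a machine that counts in binary from zero between two end markers and halts on overflow. On $R^2$ squares it makes at least $2^{R^2-2}$ moves. Apply Lemma 5 with $R=\lfloor(m-1)/(4\Lambda)\rfloor$. The lifetime is finite and at least $2^{R^2-2}$. For a suitable $\alpha$ and all large $m$ we have $R^2-2\ge\alpha n$, and Lemma 4 gives the assertion.

(b) Let the counter restart on overflow. By Lemmas 4 and 5, the run does not converge, so it has an eventual period $p$. Then $p$, and hence $dp$, is an eventual period of $(E_k)$. By Lemma 5(b), $p$ is an eventual period of the configurations of the machine. All $2^{R^2-2}$ counter values recur, so $p\ge2^{R^2-2}$. □

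In part (a) the solution does not touch the upper obstacle. Deleting that obstacle leaves the solution unchanged and, for $g=0$, reduces the number of steps to $O(n)$ by [3].

**Theorem 7.** *Let $g=0$ and fix a rational $c>0$. Given $m$ and a rational load $b$, it is PSPACE-complete to decide whether Algorithm 1 converges.*

*Proof.* Each iterate is determined by its status vector through a rational linear system of polynomial size. Hence $3^n+1$ steps can be simulated exactly in polynomial space.

For hardness we use the PSPACE-completeness of deciding the truth of quantified Boolean formulas [14]. Fix a machine that evaluates such a formula in polynomial space, halts if it is true, and loops otherwise. Given a formula, choose a sufficient tape length $R^2$ of polynomial size. Choose the least $m>4\Lambda R$ with $ch^2\le1/200$.

Lemmas 4 and 5 yield a load $\bar b$ for which Algorithm 1 converges exactly when the formula is true. In (3) we now have $\bar\nu=(-1+\kappa/2)/4$ and $\bar\omega=(1+20\varepsilon)/56$. So $\bar b$ is rational and computable in polynomial time. □

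Two short complements delimit these results. The first shows that the range of $c$ in Theorem 6 can be enlarged by at most a constant factor.

**Proposition 8.** *If $c\ge4h^{-2}+g(1)$, Algorithm 1 takes at most $2n+1$ steps for every load.*

*Proof.* Here $\kappa\ge H(1)$. By Table 1, an index that is upper at step $k+1$ has $s_i^k>H(1)$, and one that is lower at step $k+1$ has $s_i^k<0$.

Consider the $2n$ indicator sequences of the events "$i$ is lower" and "$i$ is upper". There is an $r\in\{1,\dots,2n+1\}$ such that none of them makes its last change between steps $r$ and $r+1$. Let $\overline x$ and $\underline x$ be the componentwise maximum and minimum of $x^k$ over $k\ge r$.

Suppose that $\underline x_i<\overline x_i$. We claim that $s_i^k\ge H(\overline x_i)$ for some $k\ge r$. Consider a step at which $\overline x_i$ is attained.

- If $i$ is inactive there, the claim is immediate.
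- If $i$ is upper there, then by the choice of $r$ it is upper at some step $k+1>r$, and $s_i^k>H(1)$.
- If $i$ is lower there, then $\overline x_i=0$, and $i$ is never upper from step $r$ on. If $s_i^k<0$ for all $k\ge r$, then $i$ is lower at all steps after $r$, and hence also at step $r$. This contradicts $\underline x_i<\overline x_i$.

Symmetrically, $s_i^k\le H(\underline x_i)$ for some $k\ge r$. Thus $e=\overline x-\underline x\ge0$ satisfies $4e_i\le\sum_{j\sim i}e_j$, which is also trivially true where $e_i=0$. So $Ae\le0$, whence $e=0$ and $x^r=x^*$. □

The second complement shows that long cycles disappear if a generic load is held fixed while $c\to0$. The radius in Theorem 6(b) must therefore shrink with $c$.

**Proposition 9.** *Let $g=0$ and fix $m$. For each $b$ outside a finite union of hyperplanes there is $c_0(b)>0$ such that, for $c<c_0(b)$, Algorithm 1 converges or enters a cycle of period two.*

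*Proof.* For each status vector, the multiplier at an active index $i$ is an affine function of $b$ in which $b_i$ has coefficient $-1$. Exclude the zero sets of these functions, and let $c_0(b)$ be the least of their absolute values.

For $c<c_0(b)$, an active index becomes lower if its multiplier is positive and upper if it is negative. The active set thus grows until it equals a fixed set $J$. From then on, $x_J^{k+1}$ is the indicator vector of the inequalities $Cx_J^k<q$, where $C$ is a Schur complement of $A$ and $q$ is fixed. By the theorem of Goles and Olivos [15], every orbit of such a threshold map with symmetric $C$ has eventual period one or two. □

## 5. The Test Problem

The loads above are rough. In place of numerical experiments, we analyze the smooth data of [1],
$$g(u)=\frac u{1+u},\qquad b(\xi,\eta)=8-10\xi-\eta,$$
where $b$ is sampled at the points $hi$, $i\in N$. We keep the initial guess zero, which differs from the one used in [1]. From this guess, every fixed $c$, including $c=1000$, fails on all sufficiently fine meshes.

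**Proposition 10.** *For these data there are $C,h_0>0$ such that Algorithm 1 does not converge if $h<h_0$ and $0<c\le C/h$.*

*Proof.* We find two adjacent nodes on opposite obstacles and show that they exchange statuses forever. Note that $-3\le b\le8$.

At step $1$ the lower nodes are those with $b<0$, and $x^1\ge0$ by Lemma 2. Take an open disc of radius $\rho=1/10$ in $\{b>0\}$ that is tangent to the line $b=0$ at $p_*=(3/4,1/2)$. With $p_0$ denoting its center, put
$$v(p)=\delta\bigl(e^{-a|p-p_0|^2}-e^{-a\rho^2}\bigr).$$
For large $a$ we have $-\Delta v+v<0$ where $\rho/2\le|p-p_0|\le\rho$. For small $\delta$ it follows that $v\le1$ and $-\Delta v+g(v)<b$ on the closed disc. For small $h$ the corresponding discrete inequality holds. Since $v\le0$ outside the disc, Lemma 2, applied with the inactive nodes in the disc, gives $x^1\ge v$.

At the node $(j_1,j_2)$ the load equals $h(8(m+1)-10j_1-j_2)$. Hence there is a node $j$ within distance $O(h)$ of $p_*$ with $b_j=9h$. Since $\nabla v(p_*)$ is a positive multiple of $\nabla b$, we get $x_j^1\ge2Ch$ for small $h$, with $C>0$ independent of $c$ and $h$.

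The next two nodes $i,i'$ to the right of $j$ have loads $-h$ and $-11h$, and all neighbors of $i'$ have negative loads. Therefore $s_i^1\ge2Ch-h^3>\kappa$ and $s_{i'}^1<0$. At step $2$, the node $i$ is upper and $i'$ is lower.

Let $G=A^{-1}$ and $w=h^2G\mathbf 1$. Comparison with $\xi(1-\xi)/2$ gives $0\le w\le1/8$, and Lemma 2 gives $x^k\ge-3w\ge-3/8$ for all $k$. For $l\in\{i,i'\}$ put
$$z=8\bigl(w-w_l\,G_{\cdot l}/G_{ll}\bigr).$$
Then $z_l=0$ and $Az=8h^2$ off $l$. Hence $z\ge0$ and $\sum_{j\sim l}z_j=-(Az)_l\le1/G_{ll}$. Whenever $l$ is active at step $k$, Lemma 2 yields $-z\le x^k\le1+z$.

The number $4G_{ll}$ is the expected number of visits to $l$ by a simple random walk started at $l$ and killed at the boundary. By recurrence of the planar walk, it tends to infinity as $h\to0$. Also $\kappa\le Ch\to0$. So for small $h$, if $l$ is lower and has an upper neighbor, then
$$s_l^k\ge1-8h^2-1/G_{ll}>\kappa .$$
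If $l$ is upper and has a lower neighbor, then
$$s_l^k\le3+8h^2+1/G_{ll}<H(1)-\kappa .$$
By Table 1, the nodes $i$ and $i'$ exchange statuses at every step from step $2$ on. □

## 6. Concluding Remarks

For bilateral problems, T-monotonicity does not by itself make the primal-dual active set method efficient, even on runs that converge. On the five-point Laplacian, the longest convergent run from zero has length $2^{\Theta(n)}$ when $c\le h^{-2}/200$, and length $O(n)$ when $c\ge4h^{-2}$. The parameter should therefore be scaled with the diagonal of the operator.

We have not estimated $\alpha$ or $m_0$, and the loads in Theorems 6 and 7 vary on the scale of the mesh and have size $O(h^{-2})$. It remains open whether exponentially long runs occur for uniformly bounded loads or in one space dimension, and for which values of $ch^2$ between $1/200$ and $4$ they persist.
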